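# A short proof of the asymptotic optimality of short-sighted probabilistic planning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Probabilistic planning; Stochastic Shortest Path Problems; Minimum principle

## Abstract

The Short-Sighted Probabilistic Planner (SSiPP) of Trevizan and Veloso handles a Stochastic Shortest Path Problem (SSP) by alternately solving a small subproblem and executing its solution. Their main theorem states that repeated calls to SSiPP are asymptotically optimal. Its proof relies on the convergence theorems for Real-Time Dynamic Programming and asynchronous value iteration. In this article, we give a direct proof in which termination and convergence follow from one inequality. We assume a finite SSP with positive costs and no dead ends, exactly solved subproblems, and an admissible heuristic, which no longer has to be monotonic. With probability one, every call terminates and the values converge to the optimal values on all states reachable under some optimal policy. We also show that "some" cannot be replaced by "every" for SSiPP as published. It can be replaced if the heuristic is monotonic and all the values of each subproblem are stored.

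## 1. Introduction

In a Stochastic Shortest Path Problem (SSP) [2], an agent whose actions have random outcomes must reach a goal at minimum expected cost. The Short-Sighted Probabilistic Planner (SSiPP) [12,14] plans only for the states within $t$ actions of the agent. It solves this subproblem, stores the values of the states that the solution can reach, and follows the solution until a new subproblem is needed.

The main theorem of Trevizan and Veloso [14, Theorem 10] concerns finite SSPs with positive costs and no dead ends. It says that if SSiPP is called repeatedly, starting from a monotonic admissible heuristic and solving subproblems exactly, then the stored values converge to the optimal values on the states reachable under an optimal policy.

Their proof has three stages. Two inductions compare the iterated Bellman operators of the subproblem and the original problem [14, Lemmas 2 and 3, Theorem 4]. The updates are then related to Bellman backups, and termination is argued separately [14, Theorems 8 and 9]. Lastly, convergence is imported from the theorems on Real-Time Dynamic Programming [1, Theorem 3] and asynchronous value iteration [3, Proposition 2.2].

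In this article, we prove the theorem without any of these results. The idea is to compare the stored values $V$ with $\theta V^*$, where $V^*$ is the optimal value function and $0<\theta<1$. Immediately after a state is updated, $V-\theta V^*$ is larger there, by a fixed margin, than at one of its successors. Among the states visited infinitely often, the lower limit of $V-\theta V^*$ can therefore be smallest only at a goal. So a goal is visited infinitely often, which gives termination. The smallest lower limit is then zero, which gives convergence as $\theta\to1$.

The statement in [14] leaves two points implicit. First, its conclusions hold with probability one. Second, when there are several optimal policies, convergence holds along some optimal policy, and we show by example that it can fail along another. The example also shows that SSiPP does not keep its values monotonic, although the proofs of [14, Theorems 8 and 9] use this property. Our proof does not need monotonicity, even for the initial heuristic.

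Section 2 gives the background and discusses earlier work. Section 3 describes the subproblems, and Section 4 proves the theorem. Section 5, which is not needed for that proof, treats multiple optimal policies. Section 6 concludes.

## 2. Background and related work

We first fix the model (Section 2.1) and then review the existing convergence arguments (Section 2.2).

### 2.1. Stochastic shortest path problems

An SSP $\mathbb S=\langle \mathsf S,s_0,\mathsf G,\mathsf A,P,C\rangle$ consists of

- a finite set of states $\mathsf S$, an initial state $s_0$, and a nonempty set of goals $\mathsf G\subseteq\mathsf S$, at which execution stops;
- a finite set of actions $\mathsf A$, with transition probabilities $P(s'|s,a)$; and
- a cost $C(s,a,s')>0$ for each transition of positive probability.

Let $c>0$ be the smallest cost and $p>0$ the smallest nonzero transition probability. The *successors* of $(s,a)$ are the states $s'$ with $P(s'|s,a)>0$.

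A *policy* $\pi$ assigns an action to each nongoal state; partial policies are completed arbitrarily. We write $\mathsf S^\pi$ for the set of states reachable from $s_0$ under $\pi$. As in [14], dead ends are excluded.

**Assumption 1.** Some policy reaches $\mathsf G$ with probability one from every state.

Let $V^*(s)$ be the least expected cost of reaching $\mathsf G$ from $s$. A policy $\pi$ is *optimal* if its expected cost equals $V^*$ at $s_0$, and hence on all of $\mathsf S^\pi$.

A *value function*, or *heuristic*, is a map $V:\mathsf S\to\mathbb R$ that vanishes on $\mathsf G$. Put

$$Q_V(s,a)=\sum_{s'}P(s'|s,a)\,\big[C(s,a,s')+V(s')\big].$$

We call $V$ *admissible* if $V\le V^*$, and *monotonic* if $V(s)\le Q_V(s,a)$ for all $s\notin\mathsf G$ and all $a$.

The only result on SSPs that we use is Bellman's characterization of optimality.

**Theorem 1** (see [2,3]). *Under Assumption 1, $V^*$ is finite and $V^*(s)=\min_a Q_{V^*}(s,a)$ for all $s\notin\mathsf G$. A policy that takes a minimizing action at every nongoal state reaches $\mathsf G$ with probability one from every state $s$, at expected cost $V^*(s)$.*

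### 2.2. Related work

The asymptotic optimality of SSiPP first appeared in [12] and was extended to other shapes of subproblem in [13]. The argument in [14] builds on the analysis of Real-Time Dynamic Programming (RTDP) by Barto, Bradtke and Singh [1], which generalizes Korf's analysis of Learning Real-Time A\* [10]. From [1] we take the idea of studying the states that recur forever, together with the Borel–Cantelli reasoning behind Lemma 3. Both [1] and [14] then restrict the problem to these states and invoke the convergence of asynchronous value iteration. We replace that step and the separate termination proof by a single argument.

A second approach charges progress to values that are bounded and move in only one direction. It gives quantitative bounds for Labeled RTDP [4], for finite-horizon RTDP with and without look-ahead [5,6], and for stochastic dual dynamic programming [11]. It does not apply directly to SSiPP, whose values can both rise and fall (Section 5).

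Our main step adapts a classical proof of the minimum principle: perturb a superharmonic function so that its inequality becomes strict, and examine a minimizer. Comparison with a multiple of $V^*$ is a known device in the study of value iteration; see Yu [15]. The smallest transition cost is used to turn Bellman residuals into error bounds by Hansen [7] and by Hansen and Abdoulahi [8]. Our contribution is to apply these devices to the lower limits of the values stored by SSiPP.

## 3. Short-sighted subproblems

Let $\delta(x,s)$ be the least number of transitions of positive probability that lead from $x$ to $s$. The following restates [14, Definition 6] in terms of the nongoal states of the subproblem.

**Definition 1** *(Short-sighted subproblem).* Given a *root* $x\notin\mathsf G$, an integer $t\ge1$ and a value function $V$, the *interior* is

$$I=\{s\in\mathsf S\setminus\mathsf G:\ \delta(x,s)<t\}.$$

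In the subproblem, the agent pays the usual costs until it first reaches a state $y\notin I$. It then pays the *exit charge* $V(y)$ and stops. We denote by $W(s)$ the least expected total payment from $s$ over the policies that leave $I$ with probability one. In particular, $W=V$ outside $I$.

Note that $x\in I$, and that any policy that reaches $\mathsf G$ leaves $I$. Negative exit charges are harmless, since adding one constant to all exit charges shifts the payment of every such policy equally.

**Lemma 2.** *Under Assumption 1, if $b\le V\le V^*$ for a constant $b$, then $b\le W\le V^*$.*

**Proof.** Costs are positive and exit charges are at least $b$, so $W\ge b$. For the upper bound, follow a policy from Theorem 1 from $s$ until it leaves $I$. With exit charges $V^*$, its expected payment would be $V^*(s)$. With exit charges $V\le V^*$, it is no larger. □

An *exact solver* returns an optimal policy $\pi$ of the subproblem. Let $E$ be the set of states that $\pi$ can reach from $x$ in the subproblem, including $x$ and the exit states. Optimality means that $\pi$ leaves $I$ with probability one and has expected payment $W$ on $E$. Conditioning on the first transition gives

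$$W(s)=Q_W(s,\pi(s))\qquad\text{for all } s\in E\cap I. \tag{1}$$

The solver may break ties in any way, including at random or according to the past.

## 4. Convergence of the Short-Sighted Probabilistic Planner

Algorithm 1 is SSiPP [14, Algorithm 1] in the notation of Section 3.

```
SSiPP(𝕊, t, V)
1  x ← s₀
2  while x ∉ G do
3      form the subproblem with root x, depth t and exit charges V
4      solve it exactly, obtaining π, E and W
5      V(s) ← W(s) for all s ∈ E ∩ I
6      execute π from x until a state y ∉ I is reached
7      x ← y
8  return V
```

**Algorithm 1:** One call to SSiPP.

Starting from an admissible heuristic $H$, let $\underline V^0=H$ and $\underline V^k=\mathrm{SSiPP}(\mathbb S,t,\underline V^{k-1})$. We assume $s_0\notin\mathsf G$, since otherwise there is nothing to prove.

Number the iterations of the loop $n=0,1,2,\dots$ consecutively across calls. Each iteration ends with probability one, so this sequence is infinite whether or not every call terminates. Let $V_n$ be the stored values at the start of iteration $n$, and let $I_n,\pi_n,E_n,W_n$ be the objects of that iteration. The set of updated states is $D_n=E_n\cap I_n$.

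By Lemma 2 and induction,

$$\min_{s}H(s)\le V_n\le V^*\qquad\text{for all } n. \tag{2}$$

For $s\in D_n$, all successors of $(s,\pi_n(s))$ lie in $E_n$. Since $V_{n+1}=W_n$ on $E_n$, equation (1) becomes

$$V_{n+1}(s)=Q_{V_{n+1}}(s,\pi_n(s))\qquad\text{for all } s\in D_n. \tag{3}$$

Define the random set

$$R=\{s\in\mathsf S:\ s\in E_n\text{ for infinitely many } n\}.$$

As $\mathsf S$ is finite, $R$ is nonempty and $E_n\subseteq R$ for all large $n$.

**Lemma 3.** *With probability one, every state of $R$ is visited in infinitely many iterations, and every state of $R\setminus\mathsf G$ belongs to infinitely many $D_n$.*

**Proof.** The set $E_n$ is fixed before $\pi_n$ is executed. If $s\in E_n$, then $\pi_n$ has a path from the root to $s$ in the subproblem with fewer than $|\mathsf S|$ transitions. Given the past, iteration $n$ therefore visits $s$ with probability at least $q=p^{|\mathsf S|}$.

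Fix $s$ and $N$, and consider the iterations $n\ge N$ with $s\in E_n$. The probability that there are at least $j$ of them and the first $j$ all miss $s$ is at most $(1-q)^j$. Letting $j\to\infty$ and taking the union over $s$ and $N$ proves the first claim.

A nongoal state visited in iteration $n$ either lies in $D_n$, or is the next root and lies in $D_{n+1}$. This proves the second claim. □

We can now prove Theorems 9 and 10 of [14] together.

**Theorem 4.** *Let $\mathbb S$ satisfy Assumption 1, let $H$ be admissible, let $t\ge1$, and let the subproblems be solved exactly. Then, with probability one,*

*(i) every call to SSiPP terminates; and*

*(ii) there is an optimal policy $\pi^*$, which may depend on the run, such that $\underline V^k(s)\to V^*(s)$ for all $s\in\mathsf S^{\pi^*}$.*

**Proof.** Fix a run on which the conclusions of Lemma 3 hold. For $\theta\in(0,1)$, put

$$f_n=V_n-\theta V^*,\qquad \ell(s)=\liminf_{n\to\infty}f_n(s),\qquad m=\min_{s\in R}\ell(s).$$

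These quantities are finite by (2).

*The inequality.* Let $s\in D_n$ and $a=\pi_n(s)$. Subtracting $\theta V^*(s)\le\theta Q_{V^*}(s,a)$ from (3) gives

$$f_{n+1}(s)\ \ge\ \sum_{s'}P(s'|s,a)\big[(1-\theta)C(s,a,s')+f_{n+1}(s')\big]\ \ge\ (1-\theta)c+\min_{E_n}f_{n+1}. \tag{4}$$

*The minimum is at a goal.* Let $s\in R\setminus\mathsf G$. It belongs to infinitely many $D_n$, and its value does not change in the other iterations. Since $E_n\subseteq R$ for large $n$ and $R$ is finite, (4) yields

$$\ell(s)\ \ge\ \liminf_{n:\ s\in D_n}f_{n+1}(s)\ \ge\ (1-\theta)c+m\ >\ m. \tag{5}$$

Hence the minimum $m$ is attained at a goal in $R$. Every $f_n$ vanishes on goals, so $m=0$.

*Termination.* By Lemma 3, this goal is visited infinitely often, and each visit ends a call. This proves (i). Each call starts at $s_0$, so $s_0\in R$.

*Convergence.* The equality $m=0$ gives $\liminf_n V_n\ge\theta V^*$ on $R$. Letting $\theta\to1$ and using (2), we obtain $V_n\to V^*$ on $R$. The same holds for the subsequence $\underline V^k$.

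*The policy.* For each $s\in R\setminus\mathsf G$, let $\pi^*(s)$ be an action that equals $\pi_n(s)$ for infinitely many $n$ with $s\in D_n$. The successors of $(s,\pi^*(s))$ lie in all these sets $E_n$, and therefore in $R$. Taking the limit of (3) along these $n$ gives $V^*(s)=Q_{V^*}(s,\pi^*(s))$. At the remaining nongoal states, let $\pi^*$ take any action that minimizes $Q_{V^*}$. By Theorem 1, $\pi^*$ is optimal. Started at $s_0\in R$, it never leaves $R$. Thus $\mathsf S^{\pi^*}\subseteq R$, which proves (ii). □

The proof uses only two properties of the interior: it contains the root, and it contains no goal. Theorem 4 therefore holds for any rule that chooses such a set at the start of each iteration, such as drawing a new depth $t$ each time.

## 5. Problems with several optimal policies

When the optimal policy is unique, Theorem 4 gives convergence on all the states that it reaches. The next example satisfies all the hypotheses of [14, Theorem 10] and shows that, in general, convergence need not hold along every optimal policy. The failure occurs however the solver breaks ties.

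**Example 1** *(Two routes).* The states are $s_0,u,v_1,v_2,v_3$ and an absorbing goal $g$. The only choice is at $s_0$, where one action leads to $u$ and the other to $v_1$. The remaining transitions are

$$u\to g,\qquad v_1\to v_2\to v_3,\qquad v_3\to g\ \text{ or }\ v_1\ \text{ with probability } \tfrac12 \text{ each}.$$

The transition $u\to g$ costs 6, and all others cost 1. Then $V^*(u)=V^*(v_1)=6$, $V^*(v_2)=5$ and $V^*(v_3)=4$, so both routes are optimal. Take $t=2$ and $H=0$, which is admissible and monotonic.

The interior for the root $s_0$ is $\{s_0,u,v_1\}$. For the root $v_i$ it is $\{v_i,v_{i+1}\}$, with indices modulo 3. No other root occurs. From any interior state $v_j$, the agent exits at a state of the cycle with positive probability. By induction, $V_n(v_j)<V^*(v_j)$ for all $n$ and $j$.

In every subproblem rooted at $s_0$, the route through $v_1$ therefore costs $2+V_n(v_2)<7$, while the route through $u$ costs 7. Hence $u$ is never updated, and $V_n(u)=0\ne V^*(u)$ for all $n$.

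The example also shows that monotonicity is lost. From the first iteration on,

$$V_n(s_0)\ge2>1=\min_aQ_{V_n}(s_0,a).$$

In particular, the Bellman residual at $s_0$ never falls below 1, so the stopping test of [14, Algorithm 2] is never met for $\epsilon<1$.

Stored values can also decrease. Change the example so that $v_2$ leads to $s_0$ or $g$ with probability $1/2$ each. The first iteration sets $V(s_0)=2$. The second has interior $\{v_2,s_0\}$, in which $u$ is an exit with charge 0, and it lowers $V(s_0)$ to 1.

These effects arise because line 5 stores only part of $W$. Storing all of it, as real-time search with larger local search spaces does in the deterministic case [9], gives convergence along every optimal policy.

**Proposition 5.** *Under the hypotheses of Theorem 4, suppose that $H$ is also monotonic and that line 5 stores $W(s)$ for all $s\in I$. Then, with probability one, every call terminates and $\underline V^k\to V^*$ on $\mathsf S^{\pi^*}$ for every optimal policy $\pi^*$.*

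**Proof.** Now $V_{n+1}=W_n$. Suppose that $V_n$ is monotonic. Iterating $V_n(s)\le Q_{V_n}(s,a)$ along any policy until it leaves $I_n$ gives $V_n\le W_n$. Moreover, $W_n$ is monotonic. On $I_n$ this follows from the Bellman equation of the subproblem, and at the other nongoal states

$$W_n(s)=V_n(s)\le Q_{V_n}(s,a)\le Q_{W_n}(s,a).$$

By induction, $(V_n)$ is a nondecreasing sequence of monotonic functions.

Keep the notation $D_n=E_n\cap I_n$. Then (2), (3) and Lemma 3 hold as before. The first inequality in (5) also holds, because values never decrease. So the proof of Theorem 4 applies: every call terminates, and $U=\lim_nV_n$ is monotonic and admissible, with $U(s_0)=V^*(s_0)$.

Let $\pi^*$ be any optimal policy, and let $s\in\mathsf S^{\pi^*}\setminus\mathsf G$ satisfy $U(s)=V^*(s)$. Then

$$V^*(s)=U(s)\le Q_U(s,\pi^*(s))\le Q_{V^*}(s,\pi^*(s))=V^*(s).$$

Since $U\le V^*$, this forces $U=V^*$ at every successor of $(s,\pi^*(s))$. The equality thus propagates from $s_0$ to all of $\mathsf S^{\pi^*}$. □

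For $t=1$, the interior is just the root, so Proposition 5 applies to SSiPP without modification.

## 6. Conclusion

We proved that, on finite SSPs with positive costs and no dead ends, SSiPP with an admissible heuristic and an exact solver almost surely terminates and converges along an optimal policy. Beyond the Bellman equation, the proof needs a bound on the values, the fact that states reachable infinitely often are visited infinitely often, and inequality (4). Convergence along every optimal policy can fail for the published algorithm, and it holds when the heuristic is monotonic and all interior values are stored. Like the original argument, ours gives no rate of convergence.
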